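# How Wrong Can a GFlowNet with Small FCS Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow consistency in sub-graphs (FCS) assesses a GFlowNet by comparing it with its target on batches of $\beta$ terminal states. It vanishes exactly when the total variation (TV) distance does, and it was proposed as a substitute for TV in large state spaces. We ask how large TV can be when FCS is small but nonzero, and answer with exact constants. For a class of high-dimensional targets that includes sequence design, the answer is governed by the standard deviation $\sigma$ of the log-reward. If FCS is at most $\varepsilon$ on *every* batch and $\log\beta\ll\sigma$, the largest possible TV is asymptotically $2\Phi(\varepsilon\sigma/(2m_\beta))-1$, for an explicit $m_\beta\sim\frac14\log\beta$. We also find the exact transition at $\log\beta\asymp\sigma$. Consequently, on sequences of length $d$, even optimally chosen batches need size $e^{\Omega(\sqrt d)}$ for a fixed FCS threshold to give a nontrivial guarantee, and this order suffices. Finally, with batches sampled from a policy, FCS degenerates into a rank statistic. On-policy batches of size 128 can give a score below $0.002$ to a model that outputs uniform noise 95% of the time.

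## 1 Introduction

Generative flow networks (GFlowNets; Bengio et al., 2021) are trained to sample discrete objects in proportion to a reward. Checking that they do so is difficult, because the state space is usually too large to enumerate. Silva et al. (2025) showed that several popular diagnostics favor incorrect models, and introduced FCS as an alternative. FCS restricts the learned and target distributions to a random batch, renormalizes both, and averages the TV between the restrictions.

They proved that FCS is zero if and only if TV is zero, and found that the two agree closely on enumerable benchmarks. They also bounded their difference, but by a remainder that depends on the unknown error. A trained model never has zero FCS, however, and the metric is meant for spaces that cannot be enumerated. This leaves a basic question: *what does a small FCS guarantee?*

We first give a sharp comparison valid for all targets. Our main result then determines the worst TV compatible with a given FCS in high dimensions, for every growth rate of the batch size. The mechanism is that a batch can only compare states whose log-rewards differ by about $\log\beta$ or less, whereas the target spreads its mass over a log-reward range of order $\sigma$. An error that accumulates slowly across this range is nearly invisible in every batch. We prove that such errors are the worst possible and identify their exact shape. Lastly, we analyze the sampled batches used in practice. Table 1 lists the results, and Appendix B contains the proofs.

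**Table 1: Main results.**

| | |
|---|---|
| **Section 3** | |
| Sharp comparison of TV and FCS for arbitrary targets | Thm. 1 |
| **Section 4** | |
| Dimension-free bound on the FCS of a temperature error | Prop. 1 |
| Exact worst-case TV in all three batch-size regimes | Thm. 2 |
| The critical batch size is $e^{\Theta(\sqrt d)}$ | Prop. 2, Cor. 1 |
| **Section 5** | |
| FCS on sampled batches becomes a rank statistic | Thm. 3, Cor. 2 |
| On-policy FCS overlooks uniform noise | Prop. 3 |

## 2 Background

**Notations.** Let $\mathcal X$ be a set of $n\ge3$ terminal states, $R>0$ a reward, and $\pi\propto R$ the target. We write $u=\log R$, let $\mu$ and $\sigma^2$ be the mean and variance of $u$ under $\pi$, and put $z=(u-\mu)/\sigma$. For $S\subseteq\mathcal X$, $\#S$ is its size, $R(S)=\sum_{x\in S}R(x)$, and $\pi^S=\pi(\cdot\mid S)$. The standard Gaussian measure is $\gamma$, with density $\phi$ and distribution function $\Phi$.

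**GFlowNets.** A GFlowNet's forward policy induces a sampling distribution $p$ on $\mathcal X$. We assume $p>0$, as holds for softmax policies. Every positive $p$ arises from some policy on any state graph for $\mathcal X$ (Bengio et al., 2023), so we identify models with positive distributions.

**Flow consistency in sub-graphs.** A *design* is a distribution $P$ over nonempty subsets of size at most $\beta\ge2$. Following Silva et al. (2025),
$$\mathrm{FCS}(p,\pi)=\mathbb E_{S\sim P}\,\mathrm{TV}(p^S,\pi^S).$$
A design chosen independently of the model is easy to defeat. Some state belongs to $S$ with probability at most $\beta/n$, and the model can put excess mass there. We therefore allow the design to depend on both $p$ and $\pi$.

**Definition 1** (Worst-case error). Let
$$\mathrm{FCS}^\star_\beta(p,\pi)=\max_{\#S\le\beta}\mathrm{TV}(p^S,\pi^S),\qquad W_\beta(\varepsilon)=\sup\{\mathrm{TV}(p,\pi):\mathrm{FCS}^\star_\beta(p,\pi)\le\varepsilon\}.$$

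Since $\mathrm{FCS}^\star_\beta$ is the largest FCS over all designs, $W_\beta(\varepsilon)$ is the strongest TV guarantee that any design can draw from $\mathrm{FCS}\le\varepsilon$.

## 3 A Sharp Bound for Arbitrary Targets

We begin with a quantitative form of the equivalence between FCS and TV. It uses the design from Corollary 1 of Silva et al. (2025), and it has no additive remainder.

**Theorem 1** (TV versus FCS). *Let $2\le\beta\le n$, and let $\kappa$ be the sum of the two largest values of $\pi$. For the design $P(S)=p(S)/\binom{n-1}{\beta-1}$ on subsets of size $\beta$,*
$$\mathrm{TV}(p,\pi)\le\frac{n-1}{\beta-1}\Big(\kappa+\frac{\beta-2}{n-2}(1-\kappa)\Big)\mathrm{FCS}(p,\pi)\le\frac{n-1}{\beta-1}\,\mathrm{FCS}(p,\pi).$$
*The constant $(n-1)/(\beta-1)$ cannot be lowered, even if FCS is replaced by $\mathrm{FCS}^\star_\beta$.*

For a uniform target, the first factor is below $\beta/(\beta-1)$ regardless of $n$. A large state space is therefore harmless in itself, and any loss comes from variation in the rewards.

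## 4 The Resolution of FCS in High Dimensions

### 4.1 Temperature errors

To build intuition, consider a model that learns the target at the wrong temperature, $p\propto R^c$. Errors of this kind occur in practice: Bengio et al. (2021) report a regression slope of $0.58$ between log-probability and log-reward. Define
$$m_\beta=\max_{0<a<1}\;a(1-a)\log\frac{(\beta-1)a}{1-a}.$$
Then $m_2\approx0.224$, $m_{128}\approx1.26$, and $\frac14\log(\beta-1)\le m_\beta\le\frac14\log(\beta-1)+m_2$.

**Proposition 1** (FCS of a tempered target). *For every reward and every $c>0$, the model $p\propto R^c$ satisfies $\mathrm{FCS}^\star_\beta(p,\pi)\le m_\beta|\log c|$.*

This bound does not depend on the target. In contrast, when the log-reward is roughly Gaussian, TV becomes large as soon as $|c-1|$ is large compared with $1/\sigma$.

### 4.2 The exact worst case

We now consider targets indexed by $d\to\infty$, and suppress the index. We require the log-reward to be asymptotically Gaussian and its levels to be well populated. A state *lies in* an interval if its log-reward does.

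**Definition 2** (Regular targets). A sequence of targets is *regular* if the following hold.

- **(R1)** $\sigma\to\infty$ and $\mathbb E_\pi e^{tz}\to e^{t^2/2}$ for every real $t$.
- **(R2)** For some constant $K$ and all large $d$, $\mu$ is at distance at least $\sigma^2/K$ from both ends of the range $[\min u,\max u]$. Moreover, at least $\max\{\sigma,e^{r/K}\}$ states lie in each open subinterval of length $K$, where $r$ is its distance from the nearer end.
- **(R3)** For all $\delta,M,N>0$ and all large $d$, at least $N$ states lie in each subinterval of $[\mu-M\sigma,\mu+M\sigma]$ of length $\delta$.

These conditions hold for the fixed-length version of the sequence design task of Silva et al. (2025).

**Proposition 2** (Sequence design is regular). *Let $\mathcal X=\mathcal A^d$ for a finite alphabet $\mathcal A$, and let $u(x)=\sum_{i\le d}g_if(x_i)$, where $f$ is nonconstant and $g_1,g_2,\dots$ are independent and uniform on $[-1,1]$. Almost surely, these targets are regular and $\sigma=\Theta(\sqrt d)$.*

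For larger batches, the worst error takes the form of a staircase. Given $\varepsilon\in(0,1)$ and $b>0$, define the probability measures $\gamma_t$ and the number $T(\varepsilon,b)$ by
$$\gamma_t(d\zeta)\propto\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{2\lfloor(\zeta-t)/b\rfloor}\gamma(d\zeta),\qquad T(\varepsilon,b)=\sup_{t\in\mathbb R}\mathrm{TV}(\gamma_t,\gamma).$$

**Theorem 2** (What a small FCS guarantees). *Consider regular targets and batch sizes $\beta=\beta_d\ge2$.*

1. *If $\log\beta=o(\sigma)$ and $\varepsilon=\varepsilon_d\in(0,1)$ satisfies $\varepsilon\sigma/m_\beta\to\tau\in[0,\infty]$, then*
$$W_\beta(\varepsilon)\to2\Phi(\tau/2)-1.$$
2. *If $(\log\beta)/\sigma\to b\in(0,\infty)$ and $\varepsilon\in(0,1)$ is fixed, then $W_\beta(\varepsilon)\to T(\varepsilon,b)$, and $\varepsilon<T(\varepsilon,b)<1$.*
3. *If $(\log\beta)/\sigma\to\infty$ and $\varepsilon\in(0,1)$ is fixed, then $W_\beta(\varepsilon)\to\varepsilon$.*

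The supremum in $W_\beta$ ranges over all models, including those whose errors are not functions of the reward. The proof shows that tempered targets are asymptotically extremal in the first regime, and staircase reweightings in the second. Passing to subsequences gives the critical batch size.

**Corollary 1** (Role of $\beta$). *For the targets of Proposition 2 and fixed $\varepsilon\in(0,1)$, we have $W_\beta(\varepsilon)\to1$ if and only if $\log\beta=o(\sqrt d)$. Likewise, $W_\beta(\varepsilon)\to\varepsilon$ if and only if $(\log\beta)/\sqrt d\to\infty$.*

Thus a fixed FCS threshold certifies nothing in the limit when batches have polynomial size. On the other hand, well-chosen batches of size $e^{d^{0.51}}$ lose nothing, although they cover an exponentially small fraction of $\mathcal X$.

**Numerical illustration.** Take $\beta=128$ and $\varepsilon=0.05$. The first formula of Theorem 2 gives a worst-case TV of about $0.45$ at $\sigma=30$ and $0.95$ at $\sigma=100$. By comparison, a rough calculation gives $\sigma\approx1$ for the set and sequence benchmarks of Silva et al. (2025), well below $\log128\approx4.9$. This suggests that their experiments lie in the favorable third regime.

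## 5 Case Study: Batches Sampled from a Policy

In the implementation of FCS, $S=\{X_1,\dots,X_\beta\}$ consists of independent draws from the terminal distribution $q$ of some policy. When log-rewards are widely dispersed, one state carries almost all of $\pi^S$. If the same holds for $p^S$, FCS only checks whether the model and the reward select the same winner.

Let $i_R$ and $i_p$ be the first indices maximizing $R(X_i)$ and $p(X_i)$. For $f:\mathcal X\to\mathbb R$, let $Q(f)=\sup_t q(t\le f\le t+1)$.

**Theorem 3** (FCS as a rank statistic). *For all $p$, $\pi$, $q$ and $\beta$,*
$$\big|\mathrm{FCS}(p,\pi)-\mathbb P(i_R\ne i_p)\big|\le2\beta^2\big(Q(\log R)+Q(\log p)\big).$$

**Corollary 2** (FCS and correlation). *Fix $\beta$. Suppose that under $q$ the pair $(\log R,\log p)$, after centering and dividing each coordinate by a scale tending to infinity, converges to a standard Gaussian pair $(G,G')$ with correlation $\rho$. Then, for $\beta$ independent copies of this pair,*
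$$\mathrm{FCS}(p,\pi)\to\mathbb P\big(\arg\max_iG_i\ne\arg\max_iG_i'\big).$$

The limit depends on the model only through $\rho$, and it is zero at $\rho=1$. FCS therefore inherits the insensitivity to temperature that Shen et al. (2023) pointed out for correlation metrics. It can also overlook much cruder errors.

**Proposition 3** (Uniform noise). *Assume (R1), and fix $\beta$ and $\alpha\in(0,1)$. Let $p=\alpha\pi+(1-\alpha)\mathrm{Unif}(\mathcal X)$ and $q=p$. Then*
$$\mathrm{TV}(p,\pi)\to1-\alpha,\qquad\limsup\mathrm{FCS}(p,\pi)\le(1-\alpha)^\beta.$$

For $\alpha=0.05$ and $\beta=128$, TV tends to $0.95$ while FCS is eventually below $0.0015$.

**These errors are detectable.** A diagnostic based on samples can always miss a mode that the model rarely visits. The errors above are of a different kind, as a standard importance-sampling calculation shows. For $X_i\sim p$, let $w_i=\pi(X_i)/p(X_i)$, with average $\bar w$, and set
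$$\widehat T=\frac1{2\beta}\sum_i|w_i/\bar w-1|.$$
This statistic does not need the normalizing constant of $R$. It differs by at most $|\bar w-1|/2$ from $\frac1{2\beta}\sum_i|w_i-1|$, which is unbiased for TV. Hence $\mathbb E|\widehat T-\mathrm{TV}|\le\sqrt{\chi^2/\beta}$, where $\chi^2=\mathrm{Var}_p(\pi/p)$. In Proposition 3, $\chi^2\le1/\alpha-1$. For $p\propto R^{1+\tau/\sigma}$, (R1) gives $\chi^2\to e^{\tau^2}-1$. In both cases, a batch size independent of $d$ reveals the error that FCS discards.

## 6 Conclusions, Limitations, and Broader Impact

**Conclusions.** For regular targets, the guarantee offered by FCS is determined by the ratio $\sigma/\log\beta$. When this ratio is small, the best design certifies TV without loss. When it is large, temperature errors are the worst case, and FCS must be of order $m_\beta/\sigma$ or smaller to exclude a TV close to one.

**Limitations.** Theorem 2 is asymptotic and does not cover non-Gaussian log-rewards, such as those at a first-order phase transition. Its upper bounds concern the best batch, which we do not claim can be found efficiently. We assume that $p$ can be evaluated exactly, and we report no training experiments.

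**Broader impact.** FCS values should be read together with the batch size and the spread of the log-reward, especially when comparing tasks or reward temperatures. Importance-weight diagnostics can be computed from the same on-policy batches and are a useful complement.

## A Related works

**Assessment of GFlowNets.** The closest results are Theorem 5 and Corollaries 1 and 2 of Silva et al. (2025). We know of no earlier determination of the worst TV compatible with a positive FCS. Shen et al. (2023) observed that correlation metrics cannot detect temperature errors. For a different quantity, a balance residual, Brunswic (2026) rules out TV bounds that are free of the state space. Statistics such as $\widehat T$ are known in importance sampling (Martino et al., 2017).

**Conditional sampling.** Canonne et al. (2015) and Narayanan (2020) show that identity testing with pair-conditional samples must depend on the domain size, because states with very different probabilities are hard to compare. The same obstruction underlies our lower bounds. Our upper bounds use the idea of comparing a heavy state with a set of lighter states of similar total mass (Canonne et al., 2015; Falahatgar et al., 2015). Those works count random queries. We study the deterministic constraint imposed by all restrictions of size at most $\beta$, and obtain exact constants as $\beta$ varies.

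**Extremal reweightings.** Lemma 3(a) below is a one-dimensional case of Theorem 4.1 of Gopi et al. (2022), whose use of isoperimetry we follow. Staircase densities arise in a different extremal problem in differential privacy (Geng & Viswanath, 2016). The domination of a batch by one state is the freezing phenomenon of the random energy model (Derrida, 1981).

## B Proofs

Throughout, $h=\log(p/\pi)$ and $s(v)=1/(1+e^{-v})$. The letter $C$ denotes constants independent of $d$.

### B.1 Proof of Theorem 1

Let $A=\{p>\pi\}$ and $B=\mathcal X\setminus A$. For $x\in A$ and $y\in B$, put $D_{xy}=p(x)\pi(y)-p(y)\pi(x)\ge0$. These numbers sum to $p(A)-\pi(A)=\mathrm{TV}(p,\pi)$. For each $S$,
$$p(S)\,\mathrm{TV}(p^S,\pi^S)\ge p(S)\big(p^S(A)-\pi^S(A)\big)=\frac1{\pi(S)}\sum_{x\in A\cap S,\;y\in B\cap S}D_{xy}.$$
A pair $x,y$ belongs to $\binom{n-2}{\beta-2}$ sets of size $\beta$. Over these sets, the average of $\pi(S)$ is
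$$\pi(x)+\pi(y)+\tfrac{\beta-2}{n-2}\big(1-\pi(x)-\pi(y)\big)\le\kappa+\tfrac{\beta-2}{n-2}(1-\kappa)\le1.$$
Sum over $S$, apply Jensen's inequality to $1/\pi(S)$, and use $\binom{n-2}{\beta-2}/\binom{n-1}{\beta-1}=\frac{\beta-1}{n-1}$. This proves both inequalities.

For sharpness, let $\pi=(1-(n-1)t,t,\dots,t)$ and $p=(1-2(n-1)t,2t,\dots,2t)$, with $t\downarrow0$. Their TV is $(n-1)t$. Their restrictions agree on sets avoiding the first state. On a set containing it and $j\le\beta-1$ others, the TV is $jt+O(t^2)$. ∎

### B.2 Proof of Proposition 1

Fix $S$ with $\#S\le\beta$ and a nonempty proper subset $A$. Let $\nu_c\propto R^c$ on $S$ and $a=\nu_c(A)$. Writing $\mathrm{Ent}$ for Shannon entropy,
$$c\,\frac{da}{dc}=\mathrm{Cov}_{\nu_c}(\mathbf 1_A,\log\nu_c)=a(1-a)\Big[\log\frac a{1-a}-\mathrm{Ent}(\nu_c^A)+\mathrm{Ent}(\nu_c^{S\setminus A})\Big].$$
Both entropies lie in $[0,\log(\beta-1)]$, so this is at most $m_\beta$. The same bound for $S\setminus A$ gives $|da/dc|\le m_\beta/c$. Integrate from $1$ to $c$ and maximize over $A$ and $S$. ∎

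### B.3 Proof of Proposition 2

Let $\Delta=\max f-\min f$. The $i$th summand of $u$ has a range of length $\Delta_i=|g_i|\Delta\le\Delta$. Under $\pi$, the letters are independent and each has probability at least $e^{-\Delta}/\#\mathcal A$. The $i$th summand therefore has variance $\Theta(\Delta_i^2)$, and its mean is $\Omega(\Delta_i)$ away from both of its extremes.

By the strong law of large numbers, $\sigma^2=\Theta(d)$ and $\mu$ is $\Omega(d)$ away from both ends of the range. Since the summands are bounded, $\log\mathbb E_\pi e^{tz}=t^2/2+O(d/\sigma^3)$ for each $t$. This proves (R1) and, for large $K$, the first part of (R2).

We use one observation repeatedly. Given a set $I$ of positions, switch them one at a time from a minimizing to a maximizing letter. The sum over $I$ then passes within $\max_{i\in I}\Delta_i/2$ of every point of its range.

Take $K>3\Delta$, and consider an interval as in (R2), with midpoint $t$. Some state has $|u-t|\le\Delta/2$. Its single-letter variants, of which there are at least $d\ge\sigma$, all lie in the interval. Next, fix the first $j=\lceil r/\Delta\rceil$ letters arbitrarily. Since $t$ is at least $j\Delta$ from both ends of the range, $t$ minus their contribution belongs to the range of the remaining sum. Every such prefix can thus be completed to a state in the interval. This gives at least $2^j\ge e^{r/K}$ states and proves (R2).

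For (R3), it suffices to treat rational $\delta$. Let $I=\{i\le d:\Delta_i\le\delta/4\}$. Almost surely, $\#I$ and $\sum_{i\in I}\Delta_i$ are $\Omega(d)$. The sums attainable outside $I$ have gaps at most $\Delta$, while the range of the sum over $I$ is eventually longer than $\Delta$. Given $t$ in the range of $u$, we can therefore choose the letters outside $I$, and then those in $I$, so that $|u-t|\le\delta/8$. Changing one letter in $I$ gives at least $\#I$ states within $3\delta/8$ of $t$. ∎

### B.4 Proof of Theorem 2

We first derive the constraints that a small FCS places on $h$ (Lemmas 1 and 2). We then solve the limiting extremal problem (Lemma 3). Put
$$\eta=2\log\frac{1+\varepsilon}{1-\varepsilon},\qquad\text{so that}\quad\tanh(\eta/4)=\varepsilon\quad\text{and}\quad s(\pm\eta/2)=\frac{1\pm\varepsilon}2.$$

**Lemma 1** (Odds bounds).

*(a) Suppose $\mathrm{FCS}^\star_\beta\le\varepsilon$. Let $A,B$ be nonempty with $\#A+\#B\le\beta$ and $a=R(A)/(R(A)+R(B))<1-\varepsilon$. Then*
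$$\min_Ah-\max_Bh\le\int_a^{a+\varepsilon}\frac{dv}{v(1-v)}.\tag{1}$$

*(b) If the log-density ratio of two probability measures takes values in an interval of length $\theta$, their TV is at most $\tanh(\theta/4)$.*

*Proof.* (a) If $A$ and $B$ intersect, the left side is nonpositive. Otherwise, let $S=A\cup B$. The log-odds of $A$ under $p^S$ exceed those under $\pi^S$ by at least the left side. On the other hand, $\pi^S(A)=a$ and $p^S(A)\le a+\varepsilon$.

(b) This is classical. The log-odds of an event differ by at most $\theta$ between the two measures, and $\max_v[s(v+\theta)-s(v)]=\tanh(\theta/4)$. ∎

**Lemma 2** (Models with small FCS). *Assume regime 1 with $0<\tau<\infty$, or regime 2, and that $\beta$ is constant or tends to infinity. Suppose $\mathrm{FCS}^\star_\beta(p,\pi)\le\varepsilon$ for every $d$. Then there are numbers $h_0$ and sets $\mathcal Y\subseteq\mathcal X$, depending on $d$, such that $\pi(\mathcal Y)\to1$ and the following hold.*

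*(a) For large $d$, $h-h_0\le C(1+|z|)$ on $\mathcal X$, and $|h-h_0|\le C(1+|z|)$ on $\mathcal Y$.*

*(b) Let $x_d,y_d\in\mathcal Y$ satisfy $z(x_d)\to\zeta$ and $z(y_d)\to\zeta'$ along a subsequence. Along it, $\limsup|h(x_d)-h(y_d)|$ is at most $\tau|\zeta-\zeta'|$ in regime 1. In regime 2, it is at most $\eta$ whenever $|\zeta-\zeta'|<b$.*

*Proof.* Partition the range of $u$ into consecutive *bins* with lengths in $[K,2K]$, and identify each bin with the states lying in it. By (R2), each bin has at least $\sigma$ states. Let $I_0$ be the bin containing $\mu$.

**Constant $\beta$.** We are in regime 1, with $\varepsilon\sim\tau m_\beta/\sigma\to0$. Applying (1) to two single states in equal or adjacent bins shows that their values of $h$ differ by at most $C\varepsilon$. Chaining through the bins gives
$$|h(x)-h(y)|\le C\varepsilon\,(1+|u(x)-u(y)|)\quad\text{for all }x,y.\tag{2}$$
This proves (a), with $\mathcal Y=\mathcal X$ and $h_0$ any value of $h$ on $I_0$.

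For (b), let $a_*$ attain the maximum defining $m_\beta$. Put $\Lambda=\log\frac{(\beta-1)a_*}{1-a_*}>0$, so that $m_\beta=a_*(1-a_*)\Lambda$. Fix $\delta\in(0,1)$, assume $u(x)\ge u(y)$, and let $\ell=\lfloor(u(x)-u(y))/\Lambda\rfloor$. By (R3), for $0\le j\le\ell$ there is a set $B_j$ of $\beta-1$ states lying in $u(y)+j\Lambda+[0,\delta]$.

For $v\in B_{j+1}$, the ratio $R(v)/R(B_j)$ is within a factor $e^{\delta}$ of $a_*/(1-a_*)$. Applying (1) to $(\{v\},B_j)$ and to $(B_j,\{v\})$ yields
$$\max_{B_{j+1}}h\le\max_{B_j}h+\theta,\qquad\min_{B_{j+1}}h\ge\min_{B_j}h-\theta,\qquad\theta=\frac{(1+O(\delta)+o(1))\,\varepsilon}{a_*(1-a_*)}.$$
By (2), $h$ is within $O(\varepsilon)$ of $h(y)$ on $B_0$ and of $h(x)$ on $B_\ell$. Hence
$$|h(x)-h(y)|\le\ell\theta+O(\varepsilon)\le(1+O(\delta)+o(1))\frac{\varepsilon\sigma}{m_\beta}|z(x)-z(y)|+o(1).$$
Let $d\to\infty$ and then $\delta\to0$.

**Growing $\beta$.** Put $L=\log\beta=O(\sigma)$. In both regimes, $\varepsilon$ is bounded away from $1$ and $\eta\sigma/L$ is bounded. In regime 1, $\eta\to0$ and $\eta\sigma/L\to\tau$, because $\eta\sim4\varepsilon$ and $m_\beta\sim L/4$.

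Call a bin *full* if it is at least $2KL$ from both ends of the range. Full bins are consecutive, and each has at least $\beta^2$ states by (R2). There are $O(L)$ other bins, and $|z|\ge\sigma/(2K)$ on them for large $d$. Their total mass vanishes by Chebyshev's inequality.

For a full bin $I$, let $h_I^+$ and $h_I^-$ be the $\beta$th largest and $\beta$th smallest values of $h$ on $I$, so that $h_I^-\le h_I^+$. Let $\mathcal Y$ consist of the states of full bins $I$ with $h\in[h_I^-,h_I^+]$. It omits at most a fraction $2e^{2K}/\beta$ of each full bin's mass. Thus $\pi(\mathcal Y)\to1$.

Let $L'=L-2\log L$. We claim that, uniformly over full bins $I,J$ whose left endpoints differ by at most $L'$,
$$h_I^+-h_J^-\le(1+o(1))\,\eta.\tag{3}$$
We choose $A$ among the $\beta$ states of $I$ with largest $h$, and $B$ among the $\beta$ states of $J$ with smallest $h$.

Suppose first that $I$ is not below $J$. Take $\#A=\lceil L\rceil$, and add states to $B$ until $R(B)\ge e^{\eta/2}R(A)$. A reward in $J$ is between $e^{-L'-2K}$ and $e^{2K}$ times any reward in $I$. The process therefore stops with $\#B=O(Le^{L'})=O(\beta/L)$ and overshoots by a factor $1+O(1/L)$. If $I$ is below $J$, take $\#B=\lceil L\rceil$ instead, and add states to $A$ until $R(A)\ge e^{-\eta/2}R(B)$.

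In both cases, $\#A+\#B\le\beta$ for large $d$, and $a=(1-\varepsilon)/2+o(1)$. The integral in (1) equals $\eta$ at $a=(1-\varepsilon)/2$. A shift by $o(1)$ changes its integrand by a factor $1+o(1)$, which proves (3).

Any two full bins can be joined by such steps, with every step but the last of length at least $L'-2K$. Summing (3), and using $h_I^-\le h_I^+$ at the intermediate bins, gives
$$|h(x)-h(y)|\le(1+o(1))\,\eta\Big(1+\Big\lfloor\frac{|u(x)-u(y)|+2K}{L'-2K}\Big\rfloor\Big),\qquad x,y\in\mathcal Y.$$
This proves (b) in both regimes. It also proves (a) on $\mathcal Y$, with $h_0$ any value of $h$ on $\mathcal Y\cap I_0$.

It remains to bound $h$ from above outside $\mathcal Y$. Fix an integer $N$ such that $s(4K-\log N)+\varepsilon$ stays bounded away from $1$. For any state $x$ and any set $B$ of $N$ states in the same or an adjacent bin, (1) gives $h(x)\le\max_Bh+C$. If $x$ is in a full bin, choose $B\subseteq\mathcal Y$ in that bin. Otherwise, iterate the inequality until the nearest full bin is reached. This adds $O(L)=O(\sigma)$, which is $O(|z(x)|)$. ∎

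**Lemma 3** (Gaussian extremal problems). *Let $(G,H)$ be real random variables with $G\sim\gamma$ and $\mathbb Ee^H<\infty$. Let $\Gamma$ be the support of their joint law, and put $V=\frac12\mathbb E|e^H/\mathbb Ee^H-1|$.*

*(a) If $|v-v'|\le\tau|\zeta-\zeta'|$ for all $(\zeta,v),(\zeta',v')\in\Gamma$, then $V\le2\Phi(\tau/2)-1$.*

*(b) If $|v-v'|\le\eta$ for all such points with $|\zeta-\zeta'|<b$, then $V\le T(\varepsilon,b)$.*

*Proof.* Let $k(\zeta)=\inf\{v:\mathbb P(H\le v)\ge\Phi(\zeta)\}$. Then $k$ is nondecreasing, and $k(G)$ has the law of $H$. We use Gaussian isoperimetry (Borell, 1975): if a Borel set has $\gamma$-measure at least $\Phi(\zeta)$, its open $b$-neighborhood has measure at least $\Phi(\zeta+b)$.

Apply this to the projection of $\{(\zeta',v)\in\Gamma:v\le k(\zeta)\}$ onto the first coordinate. This projection is $\sigma$-compact and has measure at least $\Phi(\zeta)$. Under (b), $H\le k(\zeta)+\eta$ almost surely whenever $G$ is in its $b$-neighborhood. Therefore
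$$k(\zeta+b)\le k(\zeta)+\eta\quad\text{for all }\zeta.\tag{4}$$
Under (a), the same argument applies to every $b>0$ with $\eta=\tau b$, so $k$ is $\tau$-Lipschitz.

Let $\nu\propto e^k\gamma$, so that $V=\mathrm{TV}(\nu,\gamma)$. Since $k$ is monotone, $V=\nu(E)-\gamma(E)$ for some half-line $E=[t,\infty)$.

(a) Replacing $k(\zeta)$ with $k(t)+\tau(\zeta-t)$ can only raise it on $E$ and lower it elsewhere, so $\nu(E)$ does not decrease. The resulting measure is $\mathcal N(\tau,1)$, whose TV from $\gamma$ is $2\Phi(\tau/2)-1$.

(b) For $r\in[0,b)$, set
$$N_+(r)=\sum_{j\ge0}e^{j\eta}\phi(t+r+jb),\qquad N_-(r)=\sum_{j<0}e^{j\eta}\phi(t+r+jb).$$
The ratio $\phi(t+r+jb)/\phi(t+r)$ is nonincreasing in $r$ for $j\ge0$ and increasing for $j<0$. Thus $N_+/N_-$ is decreasing, whereas $e^{k(t+r)}$ is nondecreasing. It follows that
$$\frac{\nu(E)}{\nu(E^c)}\le\frac{\int_0^be^{k(t+r)}N_+(r)\,dr}{\int_0^be^{k(t+r)}N_-(r)\,dr}\le\frac{\int_0^bN_+(r)\,dr}{\int_0^bN_-(r)\,dr}=\frac{\gamma_t(E)}{\gamma_t(E^c)}.$$
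The first inequality follows from (4). The second holds because oppositely monotone functions have nonpositive covariance under the probability measure proportional to $N_-(r)\,dr$. Hence $V\le\gamma_t(E)-\gamma(E)\le T(\varepsilon,b)$. ∎

*Proof of Theorem 2.* In regime 1, we may assume $0<\tau<\infty$. The cases $\tau=0$ and $\tau=\infty$ then follow because $W_\beta$ is nondecreasing in $\varepsilon$.

**Upper bounds in regimes 1 and 2.** Choose models with $\mathrm{FCS}^\star_\beta\le\varepsilon$ whose TV tends to $\limsup W_\beta(\varepsilon)$ along a subsequence. We may assume that $\beta$ is constant or tends to infinity along it. By Lemma 2(a) and (R1), the laws of $(z,h-h_0)$ under $\pi$ are tight. Pass to a further subsequence on which they converge to $(G,H)$, with $G\sim\gamma$.

Since $\pi(\mathcal Y)\to1$, each point in the support of $(G,H)$ is a limit of points $(z(x_d),h(x_d)-h_0)$ with $x_d\in\mathcal Y$. Lemma 2(b) therefore gives the corresponding hypothesis of Lemma 3. By Lemma 2(a) and (R1), $e^{h-h_0}$ is bounded in $L^2(\pi)$ and hence uniformly integrable. Consequently $\mathbb Ee^H<\infty$ and
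$$\mathrm{TV}(p,\pi)=\tfrac12\mathbb E_\pi\Big|\frac{e^{h-h_0}}{\mathbb E_\pi e^{h-h_0}}-1\Big|\to V.$$
Lemma 3 gives both upper bounds.

**Lower bound in regime 1.** Take $p\propto R^c$ with $c=e^{\varepsilon/m_\beta}$. Proposition 1 gives $\mathrm{FCS}^\star_\beta\le\varepsilon$. Moreover, $p\propto\pi e^{(c-1)\sigma z}$ and $(c-1)\sigma\to\tau$. By (R1) and uniform integrability, $\mathrm{TV}(p,\pi)\to2\Phi(\tau/2)-1$.

**Lower bound in regime 2.** Fix $t$, $0<\eta'<\eta$ and $b'>b$. Take $p\propto\pi\exp(\eta'\lfloor(z-t)/b'\rfloor)$. Given $S$ with $\#S\le\beta$, let $S'=\{x\in S:z(x)>\max_Sz-b'\}$. On $S'$, the function $h$ varies by at most $\eta'$. The set $S\setminus S'$ has mass at most $\beta e^{-b'\sigma}$ under $\pi^S$, and also under $p^S$ because $h$ is nondecreasing in $u$. By Lemma 1(b), for large $d$,
$$\mathrm{FCS}^\star_\beta(p,\pi)\le\tanh(\eta'/4)+2\beta e^{-b'\sigma}\le\varepsilon.$$
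By (R1) and uniform integrability, $\mathrm{TV}(p,\pi)$ converges to the TV between $\gamma$ and its staircase reweighting with parameters $(t,\eta',b')$. Let $\eta'\uparrow\eta$ and $b'\downarrow b$, using dominated convergence, and take the supremum over $t$.

**Properties of $T$.** Choose $t_0$ with $\gamma([t_0,\infty))=(1-\varepsilon)/2$. Reweighting $\gamma$ by $\exp(\eta\mathbf 1\{\zeta\ge t_0\})$ raises this mass by exactly $\varepsilon$. The staircase $\gamma_{t_0}$ raises it strictly more, so $T>\varepsilon$.

Normalized to vanish at $0$, the exponent of any $\gamma_t$ has absolute value at most $\eta(1+|\zeta|/b)$. Thus $d\gamma_t/d\gamma$ is bounded below on $[-1,1]$ uniformly in $t$, which gives $T<1$. The same bound shows that $\gamma$ and $\gamma_t$ assign vanishing mass to $\{|\zeta|\ge b/2\}$ as $b\to\infty$, uniformly in $t$. On the complement, the exponent varies by at most $\eta$. Lemma 1(b) then gives $T(\varepsilon,b)\to\varepsilon$.

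**Regime 3.** Since $W_\beta$ is nonincreasing in $\beta$, regime 2 gives $\limsup W_\beta(\varepsilon)\le T(\varepsilon,b)$ for every $b$. Hence $\limsup W_\beta(\varepsilon)\le\varepsilon$. Conversely, $p\propto\pi\exp(\eta\mathbf 1\{z\ge t_0\})$ satisfies $\mathrm{FCS}^\star_\beta\le\varepsilon$ by Lemma 1(b), and its TV tends to $\varepsilon$. ∎

### B.5 Proofs of Theorem 3 and Corollary 2

The TV between $\pi^S$ and the point mass at $X_{i_R}$ is at most
$$\sum_{j\ne i_R}\frac{R(X_j)}{R(X_{i_R})}\le\sum_{i<j}e^{-|u(X_i)-u(X_j)|}.$$
Condition on $X_i$, and split the line into unit intervals on both sides of $u(X_i)$. Each term on the right then has mean at most $2Q(u)/(1-e^{-1})$, so the sum has mean at most $2\beta^2Q(u)$. The same argument applies to $p^S$ and $\log p$. Our tie-breaking rule ensures that $X_{i_R}=X_{i_p}$ exactly when $i_R=i_p$. The triangle inequality proves Theorem 3.

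In Corollary 2, the rescaled distribution functions converge uniformly to $\Phi$, and the scales diverge. Both values of $Q$ therefore tend to zero. The indices $i_R,i_p$ are unchanged by centering and positive rescaling, and the Gaussian limits almost surely have no ties. Weak convergence gives the limit of $\mathbb P(i_R\ne i_p)$. ∎

### B.6 Proof of Proposition 3

Let $X\sim\pi$. For $0<c<M$, we have $\mathbb P(n\pi(X)\le c)\le c$. By (R1), $\mathbb P(c\le n\pi(X)\le M)\to0$, because this event confines $u$ to an interval of fixed length. Hence $n\pi(X)\to\infty$ in probability.

The set $\{n\pi>M\}$ thus has $\pi$-mass tending to $1$ and uniform mass at most $1/M$. It follows that $\mathrm{TV}(p,\pi)=(1-\alpha)\mathrm{TV}(\mathrm{Unif},\pi)\to1-\alpha$.

With probability $1-(1-\alpha)^\beta$, the batch contains a draw from the component $\pi$. Let $X$ be the first such draw. The restriction $p^S$ is a mixture of $\pi^S$ and the uniform distribution on $S$. The uniform part has weight at most $\beta/(\alpha n\pi(X))$, which tends to zero in probability. Since TV is at most $1$ on the remaining event, $\limsup\mathrm{FCS}\le(1-\alpha)^\beta$. ∎
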